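\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{FOLDS: Near-Optimal Entrywise Error for the Single-Shot\\ Pure-DP Release of OLS Statistics on Weighted Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single-shot mechanism maps each record to a vector, sums these vectors, adds data-independent noise once, and post-processes the result. We determine how accurately such a mechanism can release the least squares sufficient statistics of $p$ bounded features under pure $\eps$-differential privacy, $\eps\le1$. On datasets with non-negative real weights of total at most $n$, the optimal maximum entrywise error is
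\[
\min\{\,n,\;\; p\,n^{1/4}\eps^{-3/4},\;\; p^{3/2}/\eps\,\}
\]
up to powers of $\log p$. Small constant error in the averaged statistics therefore takes $n\approx p^{4/3}/\eps$, and so does least squares with $\ell_1$-bounded coefficients. Earlier bounds for the statistics left a gap between $p/\eps$ and $p^{3/2}/\eps$.

The upper bound is attained in polynomial time by FOLDS (\emph{\textbf{FOLD}ed \textbf{S}ufficient statistics}), which releases Gram matrices of randomly merged features at several resolutions. The lower bound covers every embedding, noise law and post-processing rule. For datasets with unit weights, we prove it when $\eps\le4^{-p}$, or when $\eps\le(5p)^{-2}$ and the noise has a positive log-concave density.
\end{abstract}

\section{Introduction}\label{sec:intro}

Ordinary least squares (OLS) depends on the data only through the sums of pairwise products of the intercept, the features and the response. A common route to differential privacy (DP)~\cite{DMNS} is therefore to publish one noisy vector of sums. Such a release needs one pass over the data, can be aggregated across sites, and serves any regression chosen later.

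Harini and Tandon~\cite{PROBES} showed that the choice of sums matters. Their PROBES mechanism embeds each record in a Bernstein simplex, and improves on direct Laplace noise for small $p$. Its Steiner variant, S-PROBES, has error of order $p^2/\eps$ per statistic. They observe that Gaussian noise overtakes it for large $p$, at the price of approximate privacy. This leads to the question that we study.

\begin{quote}\itshape
If the embedding, the noise and the recovery rule may all be chosen freely, how accurate can one purely private release of the OLS statistics be?
\end{quote}

A natural guess is $p^{3/2}/\eps$. This is the error of $K$-norm noise, which is essentially optimal when the size of the dataset is unrestricted~\cite{HT,Nikolov}. We show that the guess is too large when $\eps n$ is well below $p^2$. For weighted data, the answer is
\begin{equation}\label{eq:psi}
\Psi(p,n,\eps):=\min\{n,\ p\,n^{1/4}\eps^{-3/4},\ p^{3/2}/\eps\}
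\end{equation}
up to logarithms. The middle term is the smallest for $p^{4/3}\le\eps n\le p^2$.

\paragraph{The folding insight.}
Merging the features into $\ell$ random signed groups lowers the noise per entry to about $p\sqrt\ell/\eps$. It also makes features in the same group interfere. We merge groups two at a time, so that the interference created at each step consists of three randomly placed entries of the previous Gram matrix. A low-rank estimate predicts randomly placed entries well, even when it is poor on the entry we want. After these predictions are subtracted, the remaining interference is about $p\sqrt{n/(\eps\ell)}$. The two errors balance at $\ell=\sqrt{\eps n}$.

\paragraph{Why the rate cannot be improved.}
Mechanisms that are not single-shot do better than~\eqref{eq:psi}~\cite{Fitz}, so a packing argument cannot prove a matching bound. We show instead that random background data strengthens \emph{every} purely private additive noise. A factor model with $t$ factors and total weight about $t^2/\eps$ reduces the total Fisher information about all pairwise products to about $\eps^2/t$.

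\medskip\noindent We make three contributions.
\begin{enumerate}[leftmargin=*]
\item \textbf{The FOLDS mechanism (\S\ref{sec:found}--\S\ref{sec:folds}).} It is single-shot, pure $\eps$-DP and polynomial-time. Its maximum entrywise error is $O(\Psi\log^3p)$ on ordinary and weighted datasets.
\item \textbf{A matching lower bound (\S\ref{sec:lower}).} On weighted datasets, every single-shot $\eps$-DP mechanism with $\eps\le1$ has error $\Omega(\Psi/\log^5p)$. The same holds on ordinary datasets for sufficiently small $\eps$.
\item \textbf{The sample size for regression (\S\ref{sec:reg}).} In the same settings, least squares over the unit $\ell_1$ ball, at small constant excess risk, takes $\widetilde\Theta(p^{4/3}/\eps)$ records.
\end{enumerate}

\begin{table}[t]\centering
\caption{Dataset size at which all averaged OLS statistics have small constant error. Logarithmic factors are omitted.}\label{tab:cmp}
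\medskip
\begin{tabular}{lccc}\toprule
Method & Pure DP & Single-shot & $n$\\\midrule
PROBES~\cite{PROBES} & yes & yes & $3^{p/2}/\eps$\\
Joint Laplace, S-PROBES~\cite{PROBES} & yes & yes & $p^2/\eps$\\
$K$-norm noise~\cite{HT,Nikolov,DN} & yes & yes & $p^{3/2}/\eps$\\
\textbf{FOLDS} (optimal in the settings of Definition~\ref{def:settings}) & yes & yes & $p^{4/3}/\eps$\\\midrule
Gaussian noise & no & yes & $p/\eps$\\
General query release, Boolean records~\cite{Fitz} & yes & no & $p/\eps$\\\bottomrule
\end{tabular}
\end{table}

\paragraph{Roadmap.}
Earlier work and definitions are in \S\ref{sec:related} and \S\ref{sec:prelim}. The noise and the denoiser are introduced in \S\ref{sec:found}, and the mechanism in \S\ref{sec:folds}. The lower bound is stated in \S\ref{sec:lower}, and \S\ref{sec:reg} treats regression. Appendix~\ref{app:upper} proves the upper bounds. Appendices~\ref{app:mask} and~\ref{app:lower} prove the lower bounds.

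\section{Related Work}\label{sec:related}

\textbf{Sufficient-statistic perturbation} is a standard approach to private regression~\cite{Wang,PROBES}. The Laplace and Gaussian mechanisms, PROBES, S-PROBES and the matrix mechanism~\cite{Li} are all single-shot in our sense.

The \textbf{geometric theory of pure privacy} began with Hardt and Talwar~\cite{HT}, who introduced $K$-norm noise. Like them, we allow real-valued histograms. The closest algorithmic work is that of Nikolov~\cite{Nikolov}, who combines a random projection with $K$-norm noise. He obtains the optimal sample size $\min\{p^{3/2}/(\eps\alpha),\,p/(\eps\alpha^2)\}$ for \emph{root mean squared} error $\alpha$ on two-way marginals. An average over $p^2$ entries does not control the few entries on which a sparse regression depends. Our lower bound shows that the maximum error has a different exponent for single-shot mechanisms. Nuclear-norm noise for covariance matrices is studied in~\cite{DN,Settling}. For unrestricted pure-DP mechanisms, the result of Fitzsimons~\cite{Fitz} gives maximum error $\widetilde O(\sqrt{pn/\eps})$ on Boolean records.

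The closest \textbf{lower bound for a restricted model} is due to Cheu and Ullman~\cite{CU}. They show that pan-private estimation of pairwise parities needs $\Omega(p)$ records. Their bound also holds under approximate privacy, where Gaussian noise nearly attains it. In our notation it corresponds to the inequality $V(Z)\le2$ of Lemma~\ref{lem:facts}. Our main technical work is to improve that inequality by a polynomial factor under pure privacy.

Several of our \textbf{tools} are borrowed. Random signed merging is the idea of CountSketch~\cite{CCF} and compressed matrix multiplication~\cite{Pagh}. Telescoping across resolutions follows multilevel Monte Carlo~\cite{Giles}, and our denoiser is a noisy Nystr\"om approximation~\cite{WS}. Sheffet~\cite{Sheffet} used Wishart noise for approximate DP. We use a two-sided version as an explicit substitute for nuclear-norm noise. Lemma~\ref{lem:cheap} uses a device known from proofs of Pisier's bound on the Rademacher projection~\cite{Pisier}. The use of hypercontractivity in Lemma~\ref{lem:info} is in the spirit of the sampling theorem of Klartag and Regev~\cite{KR}.

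\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
A record is $z=(1,x,y)$ with $x\in[-1,1]^p$ and $y\in[-1,1]$. Using $[0,1]$ instead changes entrywise errors by a constant factor. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. The symbols $\TV$, $\KL$ and $I(\cdot\,;\cdot)$ denote total variation, relative entropy and mutual information, with natural logarithms. The letters $c,C$ denote positive absolute constants. Throughout, $0<\eps\le1$, $n$ is a positive integer, and $p$ exceeds a sufficiently large absolute constant.

\subsection{Neighbouring Datasets and Single-Shot Mechanisms}

\begin{definition}[Datasets and privacy]
A \emph{weighted dataset} is a finitely supported function $h$ from records to $[0,\infty)$. Its size is $\|h\|_1$. It is \emph{ordinary} if its values are integers. Two datasets are neighbours if $\|h-h'\|_1\le1$; for ordinary datasets this is add/remove adjacency. A mechanism is $\eps$-DP on a class of datasets if the probability of every event changes by a factor of at most $e^\eps$ between neighbours in that class.
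\end{definition}

\begin{definition}[Single-shot mechanism]
A single-shot mechanism draws a public seed and a noise vector $\xi$, jointly and independently of the data. The seed determines an embedding $\phi$ of records into a Euclidean space of any finite dimension. The \emph{release} consists of the seed and
\[
\phi(h)+\xi,\qquad \phi(h):=\sum_z h(z)\phi(z).
\]
Privacy is required of the release. The output is an arbitrary, possibly randomised, function of the release. All these choices may depend on $p$, $n$ and $\eps$.
\end{definition}

\subsection{OLS Sufficient Statistics}
The sufficient statistics, including the count, are entries of $G(h)=\sum_zh(z)zz^\top$. A mechanism has \emph{error $\Delta$ at size $n$} if its output satisfies $\|\hat G-G(h)\|_{\max}\le\Delta$ with probability at least $0.99$ whenever $\|h\|_1\le n$. For $\theta\in\R^{p+1}$, the residual sum of squares is
\begin{equation}\label{eq:rss}
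\RSS_h(\theta)=\sum_zh(z)\bigl(\ip{\theta}{(1,x)}-y\bigr)^2=(\theta,-1)^\top G(h)\,(\theta,-1).
\end{equation}

\section{Wishart Noise Foundations}\label{sec:found}

\begin{definition}[Two-sided Wishart noise]
Let $\mathcal W_\ell(\beta)$ be the law of $\frac\beta2\sum_{i=1}^{\ell+1}(g_ig_i^\top-g_i'g_i'^\top)$, where the $g_i,g_i'$ are independent standard Gaussian vectors in $\R^\ell$.
\end{definition}

For $\ell=1$ this is the Laplace law of scale $\beta$. For larger $\ell$, the trace plays the role that the $\ell_1$ norm plays in a simplex embedding.

\begin{lemma}[Privacy and size of the noise]\label{lem:wishart}
Let $N\sim\mathcal W_\ell(\beta)$ have density $q$, and put $\eta=6\beta\ell$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $Y$ is symmetric and $P\succeq0$, then $|\log q(Y\pm P)-\log q(Y)|\le\tr P/\beta$.
\item $\|N\|\le\eta$ with probability at least $1-2e^{-\ell/2}$.
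\item Each column of $N$ has mean zero and covariance at most $2\beta^2\ell\, I$.
\end{enumerate}
\end{lemma}

For a symmetric matrix $Y$, form $Y^\sharp$ by inverting the eigenvalues that are at least $2\eta$ and setting the others to zero. The next lemma controls \emph{every column} of a denoised matrix. A Frobenius bound would not be enough for our purpose.

\begin{lemma}[Column-wise recovery]\label{lem:denoise}
Let $T\succeq0$, $Y=T+N$ and $Y'=T+N'$, with $N,N'\sim\mathcal W_\ell(\beta)$ independent. Put $\hat T=Y'Y^\sharp Y'$, and let $\mathcal E$ be the event $\|N\|,\|N'\|\le\eta$. For every index $u$,
\[
\E\bigl[\mathbf 1_{\mathcal E}\,|(\hat T-T)e_u|^2\bigr]\le192\,\beta\ell\,T_{uu}+3\beta\tr T .
\]
\end{lemma}

Both proofs are in Appendix~\ref{app:upper}.

\section{The FOLDS Mechanism}\label{sec:folds}

If $\eps n\le p^{4/3}$, then $\Psi=n$ and the mechanism outputs zero. Assume from now on in this section that $\eps n>p^{4/3}$.

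\paragraph{Parameters.}
Let $m=2^L$ be the least power of two with $m\ge2(p+2)$. If $\eps n<p^2$, let $\ell_0=2^{k_0}$ be the largest power of two not exceeding $\sqrt{\eps n}$. Otherwise let $\ell_0=m$ and $k_0=L$. For a sufficiently large $C$, put
\[
R=\lceil C\log p\rceil,\qquad \gamma=10\log m,\qquad \beta=2R(L+1)\gamma m/\eps=O(p\log^3p/\eps).
\]

\paragraph{Record embedding.}
Take two copies of $z$ and pad them with zeros to length $m$. A \emph{random tree} gives these $m$ coordinates independent uniform signs and places them in uniformly random order at the leaves of a complete binary tree. The same tree is used for all records. Let $w^{(k)}(z)\in\R^{2^k}$ list the sums of the leaves below the nodes at depth $k$. A record is \emph{kept} if $\|w^{(k)}(z)\|_\infty^2\le\gamma m/2^k$ for all $k_0\le k\le L$.

\paragraph{Recovering sufficient statistics.}
Let $T_k=\sum_zh(z)w^{(k)}(z)w^{(k)}(z)^\top$. Fix an entry $(i,j)$. Let $u_k$ and $v_k$ be the depth-$k$ ancestors of the first copy of coordinate $i$ and the second copy of coordinate $j$. Let $\bar u_k,\bar v_k$ be their siblings, and let $s$ be the product of the two leaf signs. Define
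\[
D_k(T)=T(u_k,\bar v_k)+T(\bar u_k,v_k)+T(\bar u_k,\bar v_k).
\]
A node is the sum of its children, so $T_{k-1}(u_{k-1},v_{k-1})=T_k(u_k,v_k)+D_k(T_k)$. Hence
\begin{equation}\label{eq:tele}
G(h)_{ij}=s\Bigl(T_{k_0}(u_{k_0},v_{k_0})-\sum_{k=k_0+1}^LD_k(T_k)\Bigr).
\end{equation}

\begin{algorithm}[FOLDS: release]
Draw $R$ independent public random trees. For each tree and each $k_0\le k\le L$, compute $T_k$ from the kept records only. Release two copies $Y_k,Y_k'$ of it, each with its own $\mathcal W_{2^k}(\beta)$ noise.
\end{algorithm}

\begin{algorithm}[FOLDS: post-processing]
For each tree, evaluate~\eqref{eq:tele} with $Y_{k_0}$ in place of $T_{k_0}$, and with $\hat T_k=Y_k'Y_k^\sharp Y_k'$ in place of $T_k$ for $k>k_0$. Let $\hat G_{ij}$ be a median of the $R$ results.
\end{algorithm}

\begin{theorem}[Privacy and accuracy]\label{thm:upper}
FOLDS is single-shot and $\eps$-DP on weighted datasets, and hence on ordinary ones. Its error at size $n$ is at most $C\,\Psi(p,n,\eps)\log^3p$. It uses $O(p^2\log p)$ arithmetic operations per record, followed by $O(\log^2p)$ products and eigendecompositions of matrices of order $O(p)$.
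\end{theorem}

\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\section{Optimality among Single-Shot Releases}\label{sec:lower}

\begin{definition}[Settings of the lower bounds]\label{def:settings}
We consider a single-shot mechanism that is required to be $\eps$-DP and accurate on one of the following.
\begin{enumerate}[label=(\alph*),nosep]
\item Weighted datasets, with any $\eps\le1$.
\item Ordinary datasets, with $\eps\le4^{-p}$.
\item Ordinary datasets, with $\eps\le(5p)^{-2}$, where the noise has a positive log-concave density given the seed.
\end{enumerate}
\end{definition}

\begin{theorem}[Lower bound]\label{thm:lower}
In each setting of Definition~\ref{def:settings}, the error at size $n$ is at least $c\,\Psi(p,n,\eps)/\log^5p$.
\end{theorem}

Each single-shot pure-DP guarantee in Table~\ref{tab:cmp} has the form ``$n\ge N(p)/\eps$ records suffice, for every $\eps\le1$''. By setting (b), any such guarantee has $N(p)=\widetilde\Omega(p^{4/3})$, even if it concerns ordinary datasets only.

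\paragraph{Masking by background data.}
Let $\X=\{\pm1\}^p$. Call a random vector $Z\in\R^\X$ \emph{regular} if it has a positive $C^1$ density $f$ with $\|\nabla\log f\|_\infty\le1$ everywhere. Appendix~\ref{app:lower} reduces any of our mechanisms to a rescaled histogram plus regular noise. For $i\ne j$ and $\mu>0$, define
\[
P^\pm_{ij}(x)=\mu\,2^{-p}(1\pm x_ix_j).
\]
These histograms have size $\mu$, and their $(i,j)$ statistics are $\pm\mu$. Regular noise alone hides the sign, for most pairs, when $\mu\ll p$. The next theorem extends this to about $p\sqrt t$.

\begin{theorem}[Masking]\label{thm:mask}
For each integer $1\le t\le p$, there is a random $B\in[0,\infty)^\X$ with
\[
\|B\|_1\le Ct^2\log^3p,\qquad \E\Bigl(\sum_xB(x)x_ix_j\Bigr)^2\le Ct^3\log^4p\quad(i\ne j),
\]
such that, for every regular $Z$ independent of $B$ and every $\mu>0$,
\[
\frac1{p(p-1)}\sum_{i\ne j}\TV\bigl(Z+B+P^+_{ij},\,Z+B+P^-_{ij}\bigr)\le\frac{C\mu\log^{5/2}p}{p\sqrt t}+\frac{C\log p}{p}.
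\]
\end{theorem}

The proof, in Appendix~\ref{app:mask}, has two stages. A factor model first hides the interactions of its own $t$ directions with everything else. Pure privacy then prevents the release from distinguishing a random combination of those directions from a fresh direction. The protection therefore extends to fresh directions, even though $t$ may be much smaller than $p$.

\section{The Sample Size for Regression}\label{sec:reg}

Let $\Theta=\{\theta\in\R^{p+1}:\|\theta\|_1\le1\}$. A mechanism has \emph{excess risk $\alpha$ at size $n$} if, whenever $\|h\|_1\le n$, it outputs $\hat\theta\in\Theta$ with $\RSS_h(\hat\theta)\le\min_\Theta\RSS_h+\alpha n$ with probability at least $0.99$.

\begin{theorem}[Single-shot least squares]\label{thm:reg}
For $0<\alpha\le1$, a post-processing of FOLDS has excess risk $\alpha$ at every size $n\ge C(p/\alpha)^{4/3}\log^4p/\eps$. Conversely, in each setting of Definition~\ref{def:settings}, excess risk $1/500$ at size $n$ requires $n\ge c\,p^{4/3}/(\eps\log^5p)$.
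\end{theorem}

\begin{proof}
At the stated size, Theorem~\ref{thm:upper} gives error at most $\alpha n/16$. Replace $\hat G$ by a nearest positive semidefinite matrix in $\|\cdot\|_{\max}$. This is a semidefinite program, and it at most doubles the error. Since $\|(\theta,-1)\|_1\le2$, equation~\eqref{eq:rss} now gives a convex quadratic within $\alpha n/2$ of $\RSS_h$ on all of $\Theta$. Its minimiser has excess risk $\alpha$. The converse is proved in Appendix~\ref{app:lower}.
\end{proof}

The approximation in this proof is uniform over $\Theta$. The same release therefore supports every subset of features and every ridge penalty, including ones selected after the release is seen.

\section{Conclusion}\label{sec:conclusion}

For weighted data, we have determined the best entrywise error of a single purely private release of the OLS statistics, at every dataset size and up to logarithms. The threshold for small constant error is $p^{4/3}/\eps$. Relaxing either pure privacy or the single-shot requirement lowers it to about $p/\eps$ on Boolean records, so the factor $p^{1/3}$ is the cost of imposing both.

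Our lower bound does not cover ordinary datasets at constant $\eps$, or embeddings that use secret randomness for each record. We leave these cases open, together with the exponent for moments of degree three and higher. Theorem~\ref{thm:reg} makes no claim about unconstrained coefficients. We have not optimised the logarithms or evaluated FOLDS empirically.

\appendix

\section{Proofs for Sections~\ref{sec:found} and~\ref{sec:folds}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:wishart}}
The Wishart matrix $\frac\beta2\sum_{i\le\ell+1}g_ig_i^\top$ has density proportional to $e^{-\tr W/\beta}$ on the positive semidefinite cone. Thus
\[
q(Y)\propto\int\mathbf 1\{W\succeq0,\ W+Y\succeq0\}\,e^{-(2\tr W+\tr Y)/\beta}\,dW .
\]
Adding $P$ to $Y$ enlarges the domain of integration, so $q(Y+P)\ge e^{-\tr P/\beta}q(Y)$. Since $q$ is even, the same holds for $Y-P$. These two inequalities, valid for all $Y$, give (i).

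An $\ell\times(\ell+1)$ standard Gaussian matrix has norm at most $2\sqrt\ell+\sqrt{\ell+1}$, except with probability $e^{-\ell/2}$~\cite{DS}. Each Wishart term then has norm at most $6\beta\ell$. Both terms are positive semidefinite, so their difference obeys the same bound. This gives (ii).

The entries of a column are centred and uncorrelated, with variance at most $\beta^2(\ell+1)$. This gives (iii). \qed

\subsection{Proof of Lemma~\ref{lem:denoise}}
Write $K=Y^\sharp$, and let $\Pi=YK$ be the projector onto the retained eigenvectors. On $\mathcal E$, we have $\|K\|\le1/(2\eta)$ and $KTK=K-KNK$. Hence $\|KT^{1/2}\|\le\eta^{-1/2}$. Also $Y'K=\Pi+(N'-N)K$ has norm at most $2$. Finally, $I-TK=(I-\Pi)+NK$ and $(I-\Pi)T(I-\Pi)\preceq3\eta I$, so $\|(I-TK)T^{1/2}\|\le3\sqrt\eta$.

Apply these bounds to the three terms of
\[
\hat T-T=Y'K\,\Pi N'+N'KT-(I-TK)T .
\]
Since $|T^{1/2}e_u|^2=T_{uu}$, we obtain
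\[
|(\hat T-T)e_u|\le2|\Pi N'e_u|+4\sqrt{\eta T_{uu}} .
\]
When $\|N\|\le\eta$, Weyl's inequality gives $\operatorname{rank}\Pi\le\tr T/\eta$. The matrix $N'$ is independent of $\Pi$, so Lemma~\ref{lem:wishart}(iii) gives $\E[|\Pi N'e_u|^2\mid N]\le\beta\tr T/3$. Squaring the last display finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
\paragraph{Privacy.}
Whether a record is kept depends only on that record and the public tree, so the release is single-shot. A kept record has $|w^{(k)}|^2\le\gamma m$. Between neighbours, each matrix therefore changes by $P-P'$, where $P,P'\succeq0$ and $\tr P+\tr P'\le\gamma m$. At most $2R(L+1)$ matrices are released. Lemma~\ref{lem:wishart}(i) and the choice of $\beta$ give $\eps$-DP. The operation counts follow from the description.

\paragraph{Discarded records.}
Fix an entry $(i,j)$ and consider one tree. If $k_0=L$, every record is kept. Otherwise $\eps n<m^2$. By Hoeffding's inequality, a record is discarded with probability at most $4me^{-\gamma/2}$. Always $|w^{(k)}|^2\le m^2$. By Lemma~\ref{lem:wishart}(i), restoring the discarded records changes this tree's release in total variation by at most
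\[
2(L+1)\,m^2\cdot4mne^{-\gamma/2}/\beta\le4/m .
\]
We may therefore analyse the tree with all records kept.

\paragraph{One level.}
Fix $k>k_0$, and put $\ell=2^k$ and $E=\hat T_k-T_k$. Let $\mathcal G_k$ be the event that $u_{k-1}\ne v_{k-1}$ and that both noise matrices at depth $k$ have norm at most $6\beta\ell$.

Index the matrices by the depth-$k$ subtrees rather than by their positions. The noise law and the denoiser commute with permutations of the indices. Given the subtrees and $E$, the positions of the subtrees are therefore still uniformly random. Given also $u_{k-1}\ne v_{k-1}$, the pair $(\bar u_k,\bar v_k)$ is a uniform ordered pair of distinct subtrees other than $u_k,v_k$. So the conditional mean of $D_k(E)^2$ is at most
\[
\frac{3\,(|Ee_{u_k}|^2+|Ee_{v_k}|^2)}{\ell-2}+\frac{3|E|^2}{(\ell-2)(\ell-3)} .
\]
For any fixed arrangement, each diagonal entry of $T_k$ has mean at most $nm/\ell$ over the signs. Lemma~\ref{lem:denoise} now gives
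\[
\E\bigl[\mathbf 1_{\mathcal G_k}D_k(E)^2\bigr]\le C\beta\,\E\bigl[T_k(u_k,u_k)+T_k(v_k,v_k)+\tr T_k/\ell\bigr]\le C\beta nm/\ell .
\]

\paragraph{All levels.}
We have $\Pr(u_{k_0}=v_{k_0})\le1/\ell_0$ and $\ell_0\ge p^{2/3}/2$. With Lemma~\ref{lem:wishart}(ii), this shows that all the events $\mathcal G_k$ hold with probability $1-o(1)$. By~\eqref{eq:tele} and Minkowski's inequality, the error restricted to their intersection has $L^2$ norm at most
\[
\beta\sqrt{2\ell_0}+C\sqrt{\beta nm/\ell_0}.
\]
The second term is absent when $k_0=L$. In both cases the bound is $O(\Psi\log^3p)$. By Chebyshev's inequality, one tree has error $O(\Psi\log^3p)$ with probability at least $3/4$. The median of $R$ independent trees fails with probability at most $e^{-R/8}$. A union bound over the entries completes the proof. \qed

\section{Proof of the Masking Theorem}\label{app:mask}

\subsection{Scores and Information}
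For $r\in\R^\X$, let $S(r)$ be the symmetric $p\times p$ matrix with zero diagonal and $S(r)_{ij}=2^{-p}\sum_xr(x)x_ix_j$ for $i\neq j$. For a $p\times p$ matrix $Q$, define the signed histogram
\[
\Lambda(Q)(x)=2^{-p}\sum_{i\ne j}Q_{ij}x_ix_j .
\]
Then $\ip r{\Lambda(Q)}=\ip{S(r)}Q$ and $\|\Lambda(Q)\|_1\le\sqrt2\,|Q|$. The \emph{score} of a regular $Z$ is $r=\nabla\log f(Z)$. The quantity that we will reduce is
\[
V(Z)=\E|S(r)|^2 .
\]

\begin{lemma}\label{lem:facts}
Let $Z$ be regular with score $r$, let $U$ be an independent random vector, and let $u,u'$ be fixed vectors.
\begin{enumerate}[label=(\roman*),nosep]
\item $Z+U$ is regular with score $\E[r\mid Z+U]$, and $V(Z+U)\le V(Z)\le2$.
\item With $e=\E|\ip r{u-u'}|$, we have $\TV(Z+u,Z+u')\le e/2$ and $\KL(Z+u\,\|\,Z+u')\le\|u-u'\|_1\,e$.
\item $I(U;Z+U)\le\E\|U\|_1$.
\item For an independent uniform sign $s$, $I(s;Z+su)\le\E\ip ru^2$.
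\item For a standard Gaussian vector $a$ and any $Y$, $\E|\E[a\mid Y]|^2\le2I(a;Y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A regular density and its gradient are bounded, so we may differentiate $\E f(y-U)$ under the expectation. The inequalities are Jensen's and Parseval's.

(ii) Integrate the derivative of the density along the segment from $u$ to $u'$. For the second bound, use $\KL\le\int(f_u-f_{u'})\log(f_u/f_{u'})$ and $|\log(f_u/f_{u'})|\le\|u-u'\|_1$, where $f_u=f(\cdot-u)$.

(iii) The information is at most $\E\,\KL(f_U\|f)$.

(iv) Bounding $\KL$ by $\chi^2$ gives
\[
I(s;Z+su)\le\int\frac{(f_u-f_{-u})^2}{2(f_u+f_{-u})}\le\int\bigl(\sqrt{f_u}-\sqrt{f_{-u}}\bigr)^2\le4\int\ip{\nabla\sqrt f}u^2=\E\ip ru^2 .
\]

(v) A law with mean $v$ has relative entropy at least $|v|^2/2$ from the standard Gaussian. This is the variational formula for $\KL$ with test function $\ip v\cdot$.
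\end{proof}

\subsection{A Rank-One Shift Has Small Effective Weight}
For $a\in\R^p$ and $|s|<1$, let $\nu_s(a)\in\R^\X$ be the law of $\operatorname{sign}(sa+\sqrt{1-s^2}\,g)$, where $g$ is standard Gaussian. Given $r\in[-1,1]^\X$, expand $r(\operatorname{sign}a)=\sum_kR_k(a)$ by Hermite degree. Then
\begin{equation}\label{eq:hermite}
\ip r{\nu_s(a)}=\sum_ks^kR_k(a),\qquad\sum_k\E R_k^2\le1,\qquad R_2(a)=\frac1\pi\,a^\top S(r)\,a .
\end{equation}
The first identity is Mehler's formula. The last uses $\E|a_i|=\sqrt{2/\pi}$ and the independence of $|a_i|$ from the signs.

From now on, $a$ and $b$ are independent standard Gaussian vectors in $\R^p$. Put
\[
J=\lceil3\log_2p\rceil,\qquad\kappa=2\pi J^2,\qquad\delta=\pi J^22^{-J}.
\]
The histogram $\Lambda(ab^\top)$ typically has norm of order $p$. Against any fixed bounded score, however, it acts like a histogram of norm $\kappa$.

\begin{lemma}\label{lem:cheap}
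There is a map $(a,b)\mapsto\Lambda^\circ(a,b)\in\R^\X$ with $\|\Lambda^\circ(a,b)\|_1\le\kappa$ such that
\[
\E\ip r{\Lambda^\circ(a,b)-\Lambda(ab^\top)}^2\le\delta^2\qquad\text{for every }r\in[-1,1]^\X .
\]
\end{lemma}

\begin{proof}
Let $P$ be a polynomial of degree at most $J$. Bernstein's inequality, applied twice to the trigonometric polynomial $P(\frac12\sin\vartheta)$, bounds the coefficient of $s^2$ in $P$ by $2J^2\max_{|s|\le1/2}|P(s)|$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\zeta$ on $[-\frac12,\frac12]$ of total variation at most $2J^2$ with $\int s^kd\zeta=\mathbf 1\{k=2\}$ for $0\le k\le J$. Its higher moments are at most $J^22^{-J}$ in absolute value.

Put $\nu(a)=\int\nu_s(a)\,d\zeta(s)$. By~\eqref{eq:hermite}, $\ip r{\nu(a)}$ is within $J^22^{-J}$ of $a^\top S(r)a/\pi$ in $L^2$. The vectors $a_\pm=(a\pm b)/\sqrt2$ are standard Gaussian, and $a_+^\top Sa_+-a_-^\top Sa_-=2a^\top Sb$. So $\Lambda^\circ(a,b)=\frac\pi2(\nu(a_+)-\nu(a_-))$ has the required properties.
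\end{proof}

Let $A$ be a $p\times t$ standard Gaussian matrix, and let $\sigma,\sigma'$ be uniform on $\{\pm t^{-1/2}\}^t$. All newly introduced random objects are independent. Note that $A\sigma$ is standard Gaussian. The overlap $\rho=\ip\sigma{\sigma'}$ is symmetric, with $\E\rho^2=1/t$, $\E\rho^4\le3/t^2$ and $\E e^{v\rho}\le e^{v^2/(2t)}$. For $\tau>0$, define
\[
H_Z(\tau)=\frac1\tau\,I\bigl(a;\,Z+\sqrt\tau\,\Lambda(ab^\top)\bigm|b\bigr).
\]

\begin{lemma}\label{lem:info}
For every regular $Z$ and every $\tau>0$,
\[
H_Z(\tau)\le\frac\kappa{\sqrt\tau}+\frac1p,\qquad\frac1\tau\,I\bigl(A;\,Z+\sqrt\tau\,\Lambda(A\sigma b^\top)\bigm|b\bigr)\le\frac{32\kappa^2}t+\frac1p .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: replacing $\Lambda$ by $\Lambda^\circ$.} Let $(W,U,U')$ be independent of $Z$, with $\|U'\|_1\le w$. Let $P_W,P'_W$ be the conditional laws of $Z+U$ and $Z+U'$ given $W$, and let $P'$ be the law of $Z+U'$. Since $|\log(dP'_W/dP')|\le2w$,
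\[
I(W;Z+U)\le\E\,\KL(P_W\|P')\le I(W;Z+U')+\E\bigl[\KL(P_W\|P_W')+4w\,\TV(P_W,P_W')\bigr].
\]
By joint convexity and Lemma~\ref{lem:facts}(ii), the last expectation is at most
\[
\E\bigl[(\|U-U'\|_1+2w)\,|\ip r{U-U'}|\bigr].
\]
Apply this given $b$, with $w=\kappa\sqrt\tau$, $U=\sqrt\tau\Lambda(ab^\top)$ and $U'=\sqrt\tau\Lambda^\circ(a,b)$. Take $W=a$ for the first claim. Take $W=A$ and $a=A\sigma$ for the second. After averaging over $b$, Cauchy--Schwarz and Lemma~\ref{lem:cheap} bound the cost of the replacement by $\tau(\sqrt2p+3\kappa)\delta\le\tau/p$. The first claim now follows from Lemma~\ref{lem:facts}(iii).

\emph{Step 2: the information about $A$.} Fix $b$ and put $Y=Z+\sqrt\tau\Lambda^\circ(A\sigma,b)$. It remains to show that $I(A;Y)\le32w^2/t$. Let $\bar f$ be the density of $Y$, and put
\[
u_y(a)=f\bigl(y-\sqrt\tau\Lambda^\circ(a,b)\bigr)/\bar f(y).
\]
Then $\E_au_y=1$ and $e^{-2w}\le u_y\le e^{2w}$. Given $A$, the density of $Y$ is $\bar f(y)\,\E_\sigma u_y(A\sigma)$. Jensen's inequality gives
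\[
I(A;Y)\le\log\int\bar f(y)\,\E\bigl[u_y(A\sigma)u_y(A\sigma')\bigr]\,dy .
\]
Fix $y$, and let $W_k$ be the squared norm of the degree-$k$ Hermite part of $u_y$. The vectors $A\sigma$ and $A\sigma'$ are $\rho$-correlated, and $\rho$ is symmetric. The inner expectation is therefore $\E\,\Xi(|\rho|)$, where $\Xi(v)=\sum_{k\text{ even}}W_kv^k$.

Nelson's inequality~\cite{Nelson} states that $\sum_kW_kv^k\le(\E u_y^{1+v})^{2/(1+v)}$ for $0\le v\le1$. Thus $\Xi(v)\le e^{4wv}$. Also $\Xi(0)=1$, and $(\Xi(v)-1)/v^2$ is non-decreasing. There are three cases.
\begin{itemize}[nosep]
\item If $4wv\ge1$, then $\Xi(v)\le e^{4wv}\le\cosh(8wv)$.
\item If $4wv<1\le4w$, comparison with the point $1/(4w)$ gives $\Xi(v)\le1+(e-1)(4wv)^2$.
\item If $4w<1$, then $\Xi(v)\le1+v^2\operatorname{Var}(u_y)\le1+v^2\sinh^2(2w)\le1+(4wv)^2$.
\end{itemize}
In every case $\Xi(v)\le\cosh(8wv)$. Hence $\E\,\Xi(|\rho|)\le e^{32w^2/t}$, as required.
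\end{proof}

\subsection{One Block of Background Data}
Fix $0<\lambda\le1/2$, and let $A'$ be an independent copy of $A$. A \emph{block} is the random histogram
\[
B_\circ=M\,\E_\sigma\,\nu_{1/2}(\tilde A\sigma),\qquad\tilde A=\sqrt{1-\lambda^2}\,A+\lambda A',\qquad M=t^2/\lambda^2 .
\]
It is non-negative and has size $M$.

\begin{lemma}\label{lem:block}
Let $Z$ be regular with score $r$. Put $Y=Z+B_\circ$ and $S'=\E[S(r)\mid Y,A]$. Then
\[
\frac1t\,\E|S'A|^2\le3\lambda^2V(Z)+\frac{700}t .
\]
\end{lemma}

\begin{proof}
For fixed $r$, put $\Phi_r(\tilde A)=\ip r{B_\circ}/M=\sum_k2^{-k}\E_\sigma R_k(\tilde A\sigma)$. The $k$th term has Hermite degree $k$ in $\tilde A$, and its squared norm is $4^{-k}\,\E\rho^k\,\E R_k^2$. In particular, the odd terms vanish. The gradients of the terms are orthogonal, and taking the gradient multiplies the squared norm by $k$. By~\eqref{eq:hermite},
\begin{equation}\label{eq:grad}
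\nabla\Phi_r(\tilde A)=\frac{S(r)\tilde A}{2\pi t}+\mathrm{Rem},\qquad\E|\mathrm{Rem}|^2\le\frac3{t^2}\max_{k\ge4}k4^{-k}\le\frac1{t^2}.
\end{equation}
This remains true for the random score $r$, which is independent of $\tilde A$.

Given $(Y,A)$, the density of $A'$ is proportional to $e^{-|A'|^2/2}f(Y-B_\circ)$. Its gradient integrates to zero, so
\[
\E[A'\mid Y,A]=-\lambda M\,\E[\nabla\Phi_r(\tilde A)\mid Y,A].
\]
By Lemma~\ref{lem:facts}(v) and (iii), the left side has $L^2$ norm at most $\sqrt{2M}$. Hence $\E[\nabla\Phi_r\mid Y,A]$ has $L^2$ norm at most $\sqrt2/t$. Independence gives $\E|S(r)A'|^2=tV(Z)$. Taking conditional expectations in~\eqref{eq:grad}, we obtain
\[
\sqrt{1-\lambda^2}\,\bigl(\E|S'A|^2\bigr)^{1/2}\le2\pi(\sqrt2+1)+\lambda\sqrt{tV(Z)} .
\]
Squaring gives the claim.
\end{proof}

The next lemma transfers this protection from the columns of $A$ to a fresh direction.

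\begin{lemma}\label{lem:rec}
For every regular $Z$ and every $\tau>0$,
\[
H_{Z+B_\circ}(\tau)\le H_Z(2\tau)+3\lambda^2V(Z)+C\kappa^2/t .
\]
\end{lemma}

\begin{proof}
All mutual informations below are conditional on $b$. Put
\[
Y=Z+B_\circ,\qquad F=\sqrt\tau\Lambda(ab^\top),\qquad F'=\sqrt\tau\Lambda(A\sigma b^\top),
\]
where $A$ is the matrix used in the block and $\sigma$ is fresh. Independence and the chain rule give
\begin{align*}
\tau H_Y(\tau)&\le I(F;Y+F\mid A)=I(F;Y+F+F'\mid A,\sigma)\\
&\le I(F,\sigma;Y+F+F'\mid A)\\
&=I(F;Y+F+F'\mid A)+I(\sigma;Y+F'\mid A).
\end{align*}
Given $A$, the block is independent of $(Z,F,F')$. Data processing and the chain rule therefore bound the first term by
\[
I(F;Z+F+F'\mid A)\le I(F;Z+F+F')+I(A;Z+F').
\]
We now have three terms to estimate.

Without conditioning on $A$, the shifts $F$ and $F'$ are independent and identically distributed. So
\[
2I(F;Z+F+F')\le I(F,F';Z+F+F')=2\tau H_Z(2\tau).
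\]
Next, Lemma~\ref{lem:info} and $t\le p$ give $I(A;Z+F')\le\tau(32\kappa^2+1)/t$.

Finally, the coordinates of $\sigma$ are independent, so
\[
I(\sigma;Y+F'\mid A)\le\sum_{i=1}^tI(\sigma_i;Y+F'\mid A,\sigma_{-i})\le\frac\tau t\sum_{i=1}^t\E\bigl(b^\top S'Ae_i\bigr)^2=\frac\tau t\,\E|S'A|^2 .
\]
The second inequality is Lemma~\ref{lem:facts}(iv), applied to $Y$ given $A$. Lemma~\ref{lem:block} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mask}}
Put $\tau_0=1/(6p^5)$, $K=\lceil\log_2(p^2/\tau_0)\rceil$ and $\lambda^2=1/(24K)$.

\paragraph{One phase.}
Let $Z_K$ be $Z$ plus $K$ independent blocks. Adding a block does not increase $V$. Apply Lemma~\ref{lem:rec} $K$ times, and then apply Lemma~\ref{lem:info} at $2^K\tau_0\ge p^2$. This gives
\begin{equation}\label{eq:phase}
H_{Z_K}(\tau_0)\le\tfrac18V(Z)+CK\kappa^2/t .
\end{equation}
For fixed $b$, let $S_b$ be the matrix $S$ of the score of $Y_b=Z_K+\sqrt{\tau_0}\Lambda(ab^\top)$. Gaussian integration by parts gives $\E[a\mid Y_b]=-\sqrt{\tau_0}\,S_bb$. Lemma~\ref{lem:facts}(v) then yields $\E|S_bb|^2\le2H_{Z_K}(\tau_0)$.

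To remove the dependence on $b$, put $Z^+=Z_K+p^{-2}\Lambda(\Gamma)$, where $\Gamma$ is a $p\times p$ standard Gaussian matrix. Let $S^+$ be the matrix of its score. If $|b|^2\le6p$, the covariance of $p^{-2}\Gamma$ dominates that of $\sqrt{\tau_0}\,ab^\top$. In that case $Z^+$ is distributed as $Y_b$ plus independent noise, and $\E|S^+b|^2\le\E|S_bb|^2$ for that $b$.

By symmetry, $\E[bb^\top\mathbf 1\{|b|^2\le6p\}]$ is a multiple of the identity. The multiple is at least $1-\E|b|^4/(6p^2)\ge1/2$. Combining this with~\eqref{eq:phase},
\[
V(Z^+)\le4H_{Z_K}(\tau_0)\le\tfrac12V(Z)+C\log^5p/t .
\]

\paragraph{All phases.}
After $\lceil\log_2p\rceil$ independent phases we obtain $Z^*=Z+B+U$ with $V(Z^*)\le C\log^5p/t$. Here $B$ is the sum of all the blocks, and $U$ is the sum of the terms $p^{-2}\Lambda(\Gamma)$. The law of $B$ does not depend on $Z$.

We have $P^+_{ij}-P^-_{ij}=2\mu\Lambda(e_ie_j^\top)$. By Lemma~\ref{lem:facts}(ii) and Cauchy--Schwarz,
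\begin{equation}\label{eq:avg}
\frac1{p(p-1)}\sum_{i\ne j}\TV(Z^*+P^+_{ij},Z^*+P^-_{ij})\le\mu\sqrt{\frac{V(Z^*)}{p(p-1)}} .
\end{equation}
Removing $U$ changes each of these distances by at most $\E\|U\|_1\le C\log p/p$. This proves the main inequality.

\paragraph{Size of the background.}
There are $O(\log^2p)$ blocks, each of size $M=O(t^2\log p)$. The $(i,j)$ statistic of a block is $M\,\E_\sigma[\psi((\tilde A\sigma)_i)\,\psi((\tilde A\sigma)_j)]$ for an odd function $\psi$ bounded by $1$. The rows of $\tilde A$ are independent, so this statistic has mean zero. The values of $\psi$ at two $\rho$-correlated Gaussians have covariance at most $|\rho|$ in absolute value. The second moment of the statistic is therefore at most $M^2\E\rho^2=M^2/t$. Summing over the independent blocks gives both bounds on $B$. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

In settings (a) and (b) we prove slightly stronger statements. We allow failure probability $0.04$ and, for regression, excess risk $1/200$. Setting (c) is then reduced to (a).

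\subsection{Reduction to Regular Noise}
The release is defined for signed integer datasets too. Let $P_k$ be its law on such a dataset $k$. We may assume that
\begin{equation}\label{eq:group}
\eps\le4^{-p},\qquad P_k\le e^{\eps\|k-k'\|_1+1}P_{k'}\quad\text{for all }k,k' .
\end{equation}
In setting (b) this follows by translation and group privacy. In setting (a), treat weight $4^{-p}$ as one record. This replaces $(n,\eps)$ by $(4^pn,4^{-p}\eps)$, and group privacy again gives~\eqref{eq:group}. It multiplies $\Psi$, the error and $\RSS$ by the same factor $4^p$.

Identify $x\in\X$ with the record $(1,x,0)$.

\begin{lemma}\label{lem:reduce}
Under~\eqref{eq:group}, there is a random pair $(\omega,Z)$, with $Z$ regular given $\omega$, that has the following property. For every $H\in[0,\infty)^\X$, a fixed function of $(\omega,H+Z)$ has law at most $2.75\,P_{\lfloor H/(3\eps)\rfloor}$.
\end{lemma}

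\begin{proof}
Draw $Q\in\mathbb Z^\X$ with probabilities proportional to $e^{-\eps\|Q\|_1}$. Let $\omega$ consist of the seed and $\xi-\phi(Q)$. The release on an integer histogram $h$ is obtained from $\omega$ by adding $\phi(h+Q)$.

Given $Q=k$, the law of $\omega$ is $P_{-k}$. By Bayes' rule and~\eqref{eq:group}, the conditional law $\pi_\omega$ of $Q$ satisfies $\pi_\omega(k)\le e^{2\eps\|k-k'\|_1+1}\pi_\omega(k')$ for almost every $\omega$. The function
\[
k\mapsto\sup_{k'}\pi_\omega(k')\,e^{-2\eps\|k-k'\|_1}
\]
thus lies between $\pi_\omega$ and $e\pi_\omega$, and its logarithm is $2\eps$-Lipschitz. Normalise it, and draw $\tilde Q$ from the resulting law, which is at most $e\pi_\omega$.

Let $U$ be a sum of three independent uniform points of $[-\frac12,\frac12]^\X$. Adding two of them to $\tilde Q$ interpolates its probabilities multilinearly. The resulting log-density is Lipschitz in each coordinate with constant $e^{2\eps}-1\le3\eps$. Adding the third preserves this bound and makes the density $C^1$. So $Z=3\eps(\tilde Q+U)$ is regular given $\omega$.

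With $h=\lfloor H/(3\eps)\rfloor$, we have $\lfloor(H+Z)/(3\eps)\rfloor=h+\tilde Q+E$, where $E$ is independent of $(\omega,\tilde Q)$ and $\|E\|_1\le2^{p+1}$. The shift $E$ multiplies probabilities by at most $\exp(2^{p+2}\eps)\le1.01$. Apply $\phi$ to this vector and add the result to $\omega$. The claim follows because $1.01e<2.75$.
\end{proof}

\subsection{The Hard Pair}
First suppose that $\eps n\le1$. For Theorem~\ref{thm:lower}, compare the empty dataset with $n$ copies of one record. For Theorem~\ref{thm:reg}, compare $n$ copies of $(1,0,1)$ with $n$ copies of $(1,0,-1)$. In each case the two output laws are within a factor $e^3$, and $0.04e^3<0.96$. So error below $n/2$ and excess risk $1/200$ are both impossible.

Now put $N=3\eps n>3$. If $N\le p$, take $B=0$ and $\mu=N/4$. Otherwise take $B$ from Theorem~\ref{thm:mask}, with
\[
t=\Bigl\lfloor c_1\min\Bigl\{\frac{\sqrt N}{\log^{3/2}p},\ \frac p{\log^5p}\Bigr\}\Bigr\rfloor\ge1,\qquad
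\mu=\min\Bigl\{\frac N4,\ \frac{c_2\,p\sqrt t}{\log^{5/2}p}\Bigr\}.
\]
For suitable small constants $c_1,c_2$, the following hold.
\begin{enumerate}[label=(\arabic*),nosep]
\item $\|B\|_1\le N/1000$ and $\mu\ge c\,\eps\Psi/\log^5p$.
\item For each $i\ne j$, the $(i,j)$ statistic of $B$ lies in $[-\mu/2,\mu/2]$ with probability at least $0.99$.
\item For some $i\ne j$, the two laws of $(\omega,Z+B+P^\pm_{ij})$ are within $0.6$ in total variation.
\end{enumerate}
Item (2) follows from (1) if $\mu=N/4$, and from Chebyshev's inequality otherwise. For (3), apply Theorem~\ref{thm:mask} given $\omega$ and average. When $B=0$, use~\eqref{eq:avg} for $Z$ itself, with $V(Z)\le2$.

Fix the pair from (3). No test identifies the sign with probability $0.88$ under both hypotheses, since that would require total variation at least $0.76$.

\subsection{Proof of Theorem~\ref{thm:lower} in Settings (a) and (b)}
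The dataset $\lfloor(B+P^\pm_{ij})/(3\eps)\rfloor$ has size at most $n$. After multiplication by $3\eps$, rounding changes its $(i,j)$ statistic by at most $3\eps2^p<\mu/4$. Suppose the mechanism has error $\mu/(12\eps)$. Run it through Lemma~\ref{lem:reduce}, which raises its failure probability to at most $0.11$. By (2), the sign of the estimate of $\sum x_ix_j$ identifies the hypothesis with probability at least $0.88$. This is a contradiction. The error therefore exceeds $\mu/(12\eps)\ge c\Psi/\log^5p$. \qed

\subsection{Proof of the Converse in Theorem~\ref{thm:reg} in Settings (a) and (b)}
Suppose $N\le p^{4/3}/\log^5p$. Then $\mu=N/4$. For each $x\in\X$, add $\lfloor\mu2^{-p}/(3\eps)\rfloor$ copies of the record $(1,x,x_i/2)$. These records do not depend on the hypothesis, so the tester can add their embeddings to the release. The total size remains at most $n$.

On $\Theta$, the function $3\eps\,\RSS$ is the sum of
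\[
\mu\bigl(|\theta|^2\pm2\theta_i\theta_j+|\theta-e_i/2|^2\bigr),
\]
a background term in $[0,N/1000]$, and a rounding term in $[-N/1000,0]$. The displayed quadratic has minimum $\mu/12$, attained at $\theta=e_i/3\mp e_j/6\in\Theta$. On the half-space $\pm\theta_j\ge0$ its minimum is $\mu/8$. Any output in that half-space therefore has excess risk at least $1/96-2/1000>1/200$. So the sign of $\hat\theta_j$ identifies the hypothesis with probability at least $0.89$, a contradiction. \qed

\subsection{Setting (c)}
The argument for $\eps n\le1$ applies unchanged, so assume $\eps n>1$. In particular $n\ge p$. We may also assume $\eps n\le p^2$. For Theorem~\ref{thm:lower}, this is because $\Psi$ is constant beyond that size. For Theorem~\ref{thm:reg}, there is nothing to prove beyond it. Hence $\eps^2n\le1/25$.

Only finitely many record types occur in the proofs above, and we restrict attention to those. Fix the seed, and write the noise density as $q=e^{-\Phi}$ with $\Phi$ convex. Privacy gives $|\Phi(y\pm\phi(z))-\Phi(y)|\le\eps$. By convexity, the same bound holds for every shift in the convex hull of the vectors $\pm\phi(z)$. So the release is $\eps$-DP on weighted datasets.

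Along a line in direction $\phi(z)$, convexity also gives $|\Phi'|\le\eps$. Thus $q''=(\Phi'^2-\Phi'')q\le\eps^2q$ as measures. Since $q''$ integrates to zero on each line, its total mass over all parallel lines, in absolute value, is at most $2\eps^2$.

Given a weighted dataset of size at most $\lfloor n/2\rfloor$, round its weights to adjacent integers, independently and without bias. The rounding variances sum to at most $n/2$. Apply Taylor's formula to one weight at a time. The first-order terms have mean zero, so the law of the release changes by at most $\eps^2n/4\le0.01$ in total variation.

By Bernstein's inequality, with probability $0.99$ the rounded dataset has size at most $n$ and its statistics differ from the original ones by $O(\sqrt{n\log p})$. This is $o(n)$. It is also $o(\Psi/\log^5p)$, because $\Psi\ge\sqrt{pn}$ in this range.

The mechanism therefore works on weighted datasets of size $\lfloor n/2\rfloor$, with failure probability at most $0.03$. Its error increases by $o(\Psi/\log^5p)$, and excess risk $1/500$ becomes at most $1/200$. Setting (a) now gives both lower bounds. \qed

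\end{document}
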